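# The Exact Bias Exponent of Moment Balancing for Distributional Treatment Effects with Gaussian Network Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much confounding of a counterfactual distribution can survive when nonnegative weights balance every moment of the confounders up to order $k$. The confounders are Gaussian, and the outcome is a polynomial of degree $d\ge2$ in them plus a constant treatment effect and an independent Gaussian error of variance $\sigma^2$. The propensity score is not modelled. For each fixed model, the worst-case bias in Kolmogorov distance is $\exp\{-(c+o(1))k^{1/d}\}$, and we compute $c$. For a pairwise network with at least one edge, the worst-case bias at any fixed threshold is
$$\exp\left\{-(1+o(1))\,\sigma\sqrt{2k/(\lambda_+\lambda_-)}\right\},$$
where $\lambda_+$ and $-\lambda_-$ are the extreme eigenvalues of the standardized interaction matrix. Propensity scores between $1/4$ and $3/4$ attain this exponent. For such networks and $k\le(\log n)/10$, neither logistic inverse probability weighting of order $k$ nor minimum-norm balancing has a polynomial worst-case rate for distributional or quantile treatment effects.

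**Keywords:** covariate balance; Hermite expansion; network structure; propensity score; quantile treatment effect.

## 1 Introduction

One set of weights gives an estimate of a whole counterfactual distribution. From it one can read the average treatment effect (ATE), the quantile treatment effect (QTE) and the distributional treatment effect (DTE). Wu and Chen (2025) develop this idea for outcomes that depend on main effects, a network of pairwise interactions and a Gaussian error. They select terms by the lasso and put them in a logistic propensity score. Their limit theorem covers Hadamard differentiable functionals, and it presupposes that the logistic model is correct.

For the ATE that assumption can be dispensed with, because weights that balance the terms of the outcome regression remove the bias under any propensity score (e.g., Zubizarreta, 2015; Zhao and Percival, 2017). For the QTE and DTE, the natural remedy is to add terms of higher order. Series methods of this kind are efficient under compact support and smoothness conditions (Hirano et al., 2003; Firpo, 2007; Donald and Hsu, 2014). We ask how far higher-order terms can go when the propensity score is arbitrary and the confounders are Gaussian, as they are in the simulations of Wu and Chen (2025).

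The closest results come from the study of moment matching. Diakonikolas et al. (2010), Kane (2011) and Slot et al. (2024) show that limited independence, or a limited number of Gaussian moments, approximately determines the law of a polynomial. The recent preprint arXiv:2612.47788 obtains an error of order $k^{-1/2}$, up to logarithms, for each fixed degree. These bounds hold in every dimension and do not use noise in the outcome. With Gaussian noise and a linear outcome, geometric decay is known (Wu and Verdú, 2010; Wu and Yang, 2020). That argument uses only the moments of the regression function, and for a cubic these need not determine its law (Berg, 1988). Hsieh et al. (2026) combine moment matching with noise in the inputs.

We find the rate and the constant in its exponent for every fixed polynomial of degree at least two with a Gaussian error. The upper bound holds for all nonnegative weightings that balance the moments. The matching lower bound is realized by logistic weighting under strong overlap. The upper bound adapts residual estimates for Hermite–Galerkin schemes (Lubich, 2008) and the squaring of errors in Gaussian quadrature (Golub and Meurant, 2010). Root-exponential convergence of one-dimensional Gauss–Hermite rules (Barrett, 1961) is a precursor of the case $d=2$.

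Section 2 gives the model. Section 3 defines the estimators and states the results, with examples. Section 4 discusses their scope. The proofs are in the Supporting Information.

## 2 Preliminaries and Model Setup

### 2.1 Causal Effects and Propensity Score

Let $X\in\mathbb R^p$ be the confounders, $A\in\{0,1\}$ the treatment, and $\pi(x)=P(A=1\mid X=x)$. The potential outcome $Y^{(a)}$ has distribution function $F^{(a)}$ and quantile function $\xi^{(a)}$. The DTE and QTE are
$$\Delta(y)=F^{(1)}(y)-F^{(0)}(y),\qquad \Xi(q)=\xi^{(1)}(q)-\xi^{(0)}(q).$$
We use the following conditions.

- **(C1)** The observations $(X_i,A_i,Y_i)$, $i\le n$, are independent and identically distributed, and $Y=Y^{(A)}$.
- **(C2)** $X$ has law $\gamma=N(\mu,\Sigma)$ with $\Sigma$ nonsingular.
- **(C3)** $Y^{(a)}=\tau a+Q(X)+\sigma\varepsilon$. Here $Q$ is a polynomial of degree $d\ge1$, $\sigma>0$, and $\varepsilon\sim N(0,1)$ is independent of $(A,X)$.
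- **(C4)** $c_0\le\pi\le1-c_0$ for a fixed $c_0>0$.

Under (C3), the ATE is $\tau$.

### 2.2 Network Structure in Covariates

The network model of Wu and Chen (2025) has
$$Q(x)=\beta_0+\beta^\top x+\tfrac12x^\top\Theta x,\tag{1}$$
where $\Theta$ is symmetric with zero diagonal and its nonzero entries are the edges. Larger $d$ allows interactions of higher order.

For $d\ge2$, let $H$ be the homogeneous part of degree $d$ of the polynomial $z\mapsto Q(\mu+\Sigma^{1/2}z)$. Define
$$\Lambda=\max_{|v|=1}|\nabla H(v)|,\qquad \Lambda_0=\max_{|v|=1,\ H(v)=0}|\nabla H(v)|,$$
where an empty maximum is zero. Always $\Lambda>0$.

Also $\Lambda_0>0$ whenever $Q$ has degree at most one in each confounder. To see this, pick a confounder that occurs in the leading part of $Q$. Fix the others so that its coefficient is nonzero, and solve for a zero of the leading part. The gradient does not vanish there.

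For $\ell>0$ put
$$I(\ell)=\min_{r>0}\left\{\frac{r^2}{2}+\frac{\sigma^2}{\ell^2r^{2d-2}}\right\}=\frac{d}{2(d-1)}\left\{\frac{2(d-1)\sigma^2}{\ell^2}\right\}^{1/d},\tag{2}$$
and set $I(0)=\infty$.

## 3 Methodology

### 3.1 Weighted Estimators of Order $k$

Let $\mathcal P_k$ be the polynomials of degree at most $k$. We estimate each effect by plugging in
$$\widehat F^{(a)}(y)=\sum_{i:A_i=a}w_i\,\mathbf 1(Y_i\le y).$$

A *logistic estimator of order $k$* fits $\operatorname{logit}\pi$ by maximum likelihood over a linear subspace of $\mathcal P_k$. It then normalizes the inverse probability weights in each arm. The subspace may be chosen from the data in any way. The estimator of Wu and Chen (2025) is of this form with $k=2$.

The *balancing estimator of order $k$* follows Zubizarreta (2015). In each arm it uses the nonnegative weights of least Euclidean norm such that
$$\sum_{i:A_i=a}w_iP(X_i)=\frac1n\sum_{i=1}^nP(X_i)\qquad\text{for all }P\in\mathcal P_k.\tag{3}$$

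### 3.2 Worst-Case Bias

Let $\mathcal M_k$ be the probability measures whose moments up to order $k$ equal those of $\gamma$. These are the possible laws of the confounders in an arm after exact balancing. Put $f_y(x)=\Phi\{(y-Q(x))/\sigma\}$, so that $F^{(a)}(y)=\int f_{y-a\tau}\,d\gamma$. The largest bias that balance can leave is
$$B_k(y)=\sup_{\nu\in\mathcal M_k}\left|\int f_y\,d(\nu-\gamma)\right|.$$
The corresponding quantity for the mean is zero once $k\ge d$.

### 3.3 Theoretical Results

Our main result gives the exact exponent of $B_k$.

**Theorem 3.1.** *Fix a model satisfying (C2) and (C3) with $d\ge2$. As $k\to\infty$:*

*(i) $k^{-1/d}\log\sup_yB_k(y)\to-I(\Lambda)$;*

*(ii) $k^{-1/d}\log B_k(y)\to-I(\Lambda_0)$, uniformly over bounded sets of $y$.*

The two terms in (2) have a simple interpretation. Balance of order $k$ leaves room for oscillations in the propensity score at frequencies above $\sqrt{2k}$. The outcome error smooths them away, but less so where $Q$ is steep. The first term is the cost of reaching a steep region in the Gaussian tail, and the second is the smoothing that remains there. At a fixed threshold the region must lie near a fixed level set of $Q$, which explains the constraint $H(v)=0$.

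The next bound does not have the sharp constant, but it holds in every dimension.

**Theorem 3.2.** *Assume (C2) and (C3) with $d\le2$. Let $V=\operatorname{Var}Q(X)$, and set $\Lambda=0$ if $d=1$. There is an absolute constant $C$ such that, for all $p$ and all $k\ge18$,*
$$\sup_yB_k(y)\le\frac{Ck^2V}{\sigma^2}\exp\left[-\frac1{128}\min\left\{k,\ \frac{\sigma^2k}{V},\ \frac{\sigma\sqrt k}{\Lambda}\right\}\right].$$

We now turn to the estimators. In the next theorem, $k$ and $\pi$ may depend on $n$, and the rest of the model is fixed.

**Theorem 3.3.** *Assume (C1)–(C4), and let $n\to\infty$.*

*(i) If $k\le(\log n)/10$, the balancing weights exist with probability tending to one. For any deterministic sequence $y_n$, the balancing estimator satisfies*
$$\widehat F^{(a)}(y_n)-F^{(a)}(y_n)=O_P\{B_k(y_n-a\tau)+n^{-1/2}\}.$$
*If also $k\ge d$, its ATE error is $O_P(n^{-1/2})$.*

*(ii) Suppose that $k\le(\log n)/10$, $k\to\infty$, $d\ge2$ and $\Lambda_0>0$. Fix a target $\Delta(y)$ or $\Xi(q)$, with $0<q<1$. For each $\delta>0$, with probability tending to one, the absolute error of the balancing estimator is at most*
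$$\exp[-\{I(\Lambda_0)-\delta\}k^{1/d}].$$
*Conversely, there are propensity scores $\pi_n$ with values in $[1/4,3/4]$ with the following property. For each $\delta>0$, with probability tending to one, the balancing estimator and every logistic estimator of order $k$ have absolute error at least*
$$\exp[-\{I(\Lambda_0)+\delta\}k^{1/d}].$$
*If $k$ is instead constant, one such propensity score makes all these estimators inconsistent.*

*(iii) If $p\ge2$ and $k/\log n\to\infty$, then with probability tending to one some arm has no nonnegative solution of (3).*

With main effects only, Theorems 3.2 and 3.3(i) give a polynomial rate for the DTE at $k=\lfloor(\log n)/10\rfloor$. One edge changes the worst-case error of the same estimator to $\exp\{-(c+o(1))\sqrt{\log n}\}$. Part (iii) shows that exact balance is unavailable beyond logarithmic order.

**Example 1 (Pairwise networks).** In (1), let $\Theta\ne0$ and $M=\Sigma^{1/2}\Theta\Sigma^{1/2}$. Since $\Theta$ has trace zero, it is indefinite, and so is $M$. Write $\lambda_+>0>-\lambda_-$ for the extreme eigenvalues of $M$. Then $\Lambda=\max(\lambda_+,\lambda_-)$. For unit $v$,
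$$|Mv|^2\le\lambda_+\lambda_-+(\lambda_+-\lambda_-)\,v^\top Mv.$$
Equality holds on the span of two extreme eigenvectors, which contains a unit $v$ with $v^\top Mv=0$. Hence $\Lambda_0=\sqrt{\lambda_+\lambda_-}$, and
$$\log B_k(y)\sim-\frac{\sigma\sqrt{2k}}{\sqrt{\lambda_+\lambda_-}},\qquad \log\sup_yB_k(y)\sim-\frac{\sigma\sqrt{2k}}{\max(\lambda_+,\lambda_-)}.$$
The least order that guarantees bias at most $\delta$ at a fixed threshold is therefore asymptotic to $\lambda_+\lambda_-\log^2(1/\delta)/(2\sigma^2)$.

**Example 2 (Hubs and cliques).** Take independent standard confounders and unit edge coefficients. A hub with $m$ leaves has $\Lambda=\Lambda_0=\sqrt m$. A clique on $m+1$ vertices has $\Lambda=m$ and $\Lambda_0=\sqrt m$. Joining all the leaves of a hub thus leaves the exponent unchanged at every fixed threshold. In Kolmogorov distance, it multiplies the required order asymptotically by $m$. The graphs in Wu and Chen (2025) consist of hubs with $m=5$ and cliques with $m=2$.

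**Example 3 (A three-way interaction).** For $Q=x_1x_2x_3$ with independent standard confounders, $\Lambda^2=1/3$ and $\Lambda_0^2=1/4$. Thus $\log B_k(y)\sim-\tfrac34(16\sigma^2k)^{1/3}$.

## 4 Summary

In the Gaussian network model, balance of order two removes all confounding of the mean. Bias $\delta$ at a fixed threshold requires an order proportional to $\log^2(1/\delta)$. The network enters the constant only through the product of its two extreme standardized eigenvalues.

These are limits of polynomial weighting when the propensity score is not modelled. They do not conflict with results that assume a correct propensity model. They are not minimax bounds over all estimators, since fitting (C3) directly gives the root-$n$ rate. The exact constants are for fixed $p$, and the lower bound in Theorem 3.3 does not cover $k>(\log n)/10$.

# Supporting Information

## A Notation and Standard Facts

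Affine changes of variables preserve $\mathcal P_k$, so we take $\gamma$ to be the standard Gaussian law. Write $\|\cdot\|_r$ for the norm of $L^r(\gamma)$, and $\|\cdot\|=\|\cdot\|_2$. Euclidean norms of vectors and tensors are written $|\cdot|$. Let $\Pi_m$ be the orthogonal projection onto $\mathcal P_m$, and let $u_{[l]}$ be the Hermite component of $u$ of degree $l$.

Put
$$\rho=k^{1/(2d)},\qquad N=\rho^2=k^{1/d}.$$
A quantity is *negligible* if it is $O(e^{-CN})$ for every $C$. We use five standard facts. For the first three, see Janson (1997) and Thangavelu (1993).

**(A1)** If $u$ and its derivatives are in $L^2(\gamma)$, then
$$\int|D^ju|^2d\gamma=\sum_l l(l-1)\cdots(l-j+1)\|u_{[l]}\|^2.$$
If $X,X'$ are jointly Gaussian standard vectors whose cross-covariance is $z$ times the identity, then $E\,u(X)\overline{u(X')}=\sum_lz^l\|u_{[l]}\|^2$.

**(A2)** For real $P\in\mathcal P_l$ and $r\ge2$, hypercontractivity gives $\|P\|_r\le(r-1)^{l/2}\|P\|$.

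**(A3)** Let $\chi_\alpha$ be the Hermite functions, orthonormal for Lebesgue measure. Those with $|\alpha|\le k$ span $e^{-|x|^2/2}\mathcal P_k$. For $b>0$ and $x,x'\in\mathbb R^p$, Mehler's formula gives
$$\sum_\alpha e^{-2b|\alpha|}|\chi_\alpha(x+ix')|^2=\{\pi(1-e^{-4b})\}^{-p/2}\exp\{-|x|^2\tanh b+|x'|^2\coth b\}.$$

**(A4)** For entire $u$ and $\eta>0$,
$$|D^ju(x)|\le\binom{j+p-1}{j}^{1/2}\frac{j!}{\eta^j}\max_{\zeta\in\mathbb C^p,\,|\zeta|\le\eta}|u(x+\zeta)|.$$
This follows from Cauchy's estimate on complex lines. Indeed, for a symmetric tensor $T$ of order $j$, the mean of $|T[v,\dots,v]|^2$ over the complex unit sphere is $|T|^2/\binom{j+p-1}{j}$.

**(A5)** For bounded real $g$, put $e_k(g)=\min_{P\in\mathcal P_k}\|g-P\|_1$. By the Hahn–Banach theorem there is a real $h$ with $|h|\le1$, orthogonal to $\mathcal P_k$, such that $\int hg\,d\gamma=e_k(g)$. Since $(1+h)\gamma\in\mathcal M_k$, it follows that $B_k(y)\ge e_k(f_y)$.

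## B Some Lemmas

Let $k\ge4d$ and $m=\lfloor k/2\rfloor-d$. For $\kappa\ge0$ and real $s$, define
$$u_s=\exp(isQ-\kappa Q^2/2),\qquad \phi_s=\Pi_mu_s,\qquad R_s=\partial_s\phi_s-iQ\phi_s.$$
The residual $R_s$ is a polynomial of degree at most $k/2$. Its norm in $L^2(\nu)$ is therefore the same for every $\nu\in\mathcal M_k$.

**Lemma B.1 (Squared residual bound).** *For any real polynomial $Q$ of degree at most $d$,*
$$\|R_s\|\le2e(k+1)^{d/2}\|Q\|\,\|u_s-\Pi_{m-d}u_s\|.\tag{B.1}$$
*For $\nu\in\mathcal M_k$ and $t\ge0$,*
$$\|\phi_t-e^{itQ}\phi_0\|_{L^2(\nu)}\le\int_0^t\|R_s\|\,ds,\tag{B.2}$$
$$\left|\int e^{itQ}\phi_0^2\,d(\nu-\gamma)\right|\le2\int_0^t\!\int_0^{t-s}\|R_s\|\,\|R_{s'}\|\,ds'\,ds.\tag{B.3}$$

*Proof.* We have $R_s=i(\Pi_mQ-Q\Pi_m)u_s$. Multiplication by $Q$ shifts Hermite degrees by at most $d$. Hence only the components of $u_s$ with degrees in $(m-d,m+d]$ contribute. For real $P\in\mathcal P_l$, Hölder's inequality and (A2) give
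$$\|QP\|\le\|Q\|_{2l+2}\|P\|_{2+2/l}\le e(2l+1)^{d/2}\|Q\|\,\|P\|.$$
The resulting $L^2$ bound extends to complex $P$. Taking $l=m+d$ proves (B.1).

At each point of $\mathbb R^p$, solving the equation $\partial_s\phi_s=iQ\phi_s+R_s$ gives
$$e^{itQ}\phi_0=\phi_t-\int_0^te^{i(t-s)Q}R_s\,ds.$$
This proves (B.2). Now multiply by $\phi_0$ and apply the same identity to $e^{i(t-s)Q}\phi_0$:
$$e^{itQ}\phi_0^2=\phi_0\phi_t-\int_0^t\phi_{t-s}R_s\,ds+\int_0^t\!\int_0^{t-s}e^{i(t-s-s')Q}R_sR_{s'}\,ds'\,ds.$$
The first two terms are polynomials of degree at most $k$, so they integrate to zero against $\nu-\gamma$. Applying the Cauchy–Schwarz inequality to the last term under each measure gives (B.3). $\square$

**Lemma B.2 (Size of the residual).** *Let $d\ge2$. Suppose either (a) $\kappa=0$ and $\ell=\Lambda$, or (b) $\kappa=1/\rho$ and $\ell>\Lambda_0$. Put*
$$J(b)=\tfrac12(2b^2\ell^2)^{-1/(d-1)}.$$
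*For every fixed $b>0$,*
$$\sup_{|s|\le b\rho}\|R_s\|^2\le\exp\{-NJ(b)+o(N)\}.$$
*The bound is uniform when $Q$ is replaced by $Q-y$ with $y$ bounded.*

*Proof.* By (B.1), it suffices to bound $\|u_s-\Pi_{m-d}u_s\|^2$. Put $c=J(b)/(d-1)$ and $j=\lceil cN\rceil$. Fix $\delta>0$, and for $x\in\mathbb R^p$ define
$$G(x)=|\nabla Q(x)|+\delta(\rho+|x|)^{d-1},\qquad \Omega=\frac{j}{b\rho},\qquad \eta=\frac{\Omega}{G(x)}.$$
Then $\eta=O(\rho^{2-d})=O(1)$, uniformly in $x$. For large $k$ and complex $|\zeta|\le\eta$, Taylor's formula gives
$$|Q(x+\zeta)-Q(x)|\le\eta\{|\nabla Q(x)|+C(1+|x|)^{d-2}\}\le\Omega.$$
Using $|s|\Omega\le j$ and $|Q|\Omega\le Q^2/4+\Omega^2$, we get
$$|u_s(x+\zeta)|\le\exp\{j+\tfrac32\kappa\Omega^2-\tfrac14\kappa Q(x)^2\}.$$
Here $\kappa\Omega^2=O(\rho)=o(N)$. By (A4) and Stirling's formula, uniformly in $x$,
$$|D^ju_s(x)|\le e^{o(N)}\{b\rho G(x)\}^j e^{-\kappa Q(x)^2/4}.$$

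For large $k$, we have $G(\rho z)\le\rho^{d-1}\Gamma(z)$, where $\Gamma(z)=|\nabla H(z)|+2\delta(1+|z|)^{d-1}$. Also $m-d-j\sim k/2$ and $\rho^{2d}=k$. Therefore (A1) and the substitution $x=\rho z$ give
$$\|u_s-\Pi_{m-d}u_s\|^2\le e^{o(N)}\int\{2b^2\Gamma(z)^2\}^j\exp\left\{-\frac{N|z|^2}{2}-\frac{\kappa Q(\rho z)^2}{2}\right\}dz.$$

Since $\Gamma$ grows polynomially, the integral outside a sufficiently large fixed ball is $O(e^{-2NJ(b)})$. In case (b), the part of the ball where $|H|>\delta$ is negligible. There $\kappa Q(\rho z)^2\ge\delta^2\rho^{2d-1}/2$ for large $k$, and $\rho^{2d-1}/N\to\infty$.

On the remaining set, bound the integrand by its supremum. Let $k\to\infty$ and then $\delta\to0$. By compactness, the upper limit of $N^{-1}$ times the logarithm of this part is at most
$$\sup_z\left[c\log\{2b^2|\nabla H(z)|^2\}-|z|^2/2\right].$$
The supremum is over $\mathbb R^p$ in case (a), and over $\{H=0\}$ in case (b). In both cases $|\nabla H(z)|\le\ell|z|^{d-1}$. The function $c\log(2b^2\ell^2r^{2d-2})-r^2/2$ is largest at $r^2=2(d-1)c=2J(b)$. There the logarithm vanishes and the value is $-J(b)$. $\square$

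**Lemma B.3 (Growth of polynomials).** *For $P\in\mathcal P_k$ and $x,x'\in\mathbb R^p$,*
$$|P(x+ix')|\le C_pk^{p/2}\|P\|_1\exp\{|x|^2/2+\sqrt{2k}\,|x'|\}.$$

*Proof.* Take $b=|x'|/\sqrt{2k}+1/k$ in (A3), and use $\coth b\le1+1/b$. This gives
$$\sum_{|\alpha|\le k}|\chi_\alpha(x+ix')|^2\le C_pk^{p/2}\exp\{2\sqrt{2k}\,|x'|+|x'|^2\}.$$
For $\zeta=x+ix'$, orthonormality gives
$$P(\zeta)e^{-\zeta^\top\zeta/2}=\int\sum_{|\alpha|\le k}\chi_\alpha(\zeta)\chi_\alpha(z)\,P(z)e^{-|z|^2/2}\,dz.$$
Bound the sum by the Cauchy–Schwarz inequality, using the first display at $\zeta$ and at $z$. The claim follows because $|e^{-\zeta^\top\zeta/2}|=e^{(|x'|^2-|x|^2)/2}$. $\square$

**Lemma B.4 (Lower bound for approximation).** *Let $d\ge2$. Fix $\tau\in\mathbb R$ and a point $z_0$ with $L=|\nabla H(z_0)|>0$. Suppose that $Q(\rho z_0)-y_k=O(\rho^{d-1})$, and put $g=(f_{y_k}+f_{y_k-\tau})/2$. Then*
$$\liminf_{k\to\infty}N^{-1}\log e_k(g)\ge-\frac{|z_0|^2}{2}-\frac{\sigma^2}{L^2}.$$

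*Proof.* Let $P$ attain $e_k(g)$, so that $\|P\|_1\le2$. Put $v=\nabla H(z_0)/L$. Within any fixed distance of $\rho z_0$,
$$Q-y_k=O(\rho^{d-1}),\qquad \partial_vQ=\rho^{d-1}\{L+o(1)\},\qquad \partial_v^jQ=O(\rho^{d-j}).$$
Consider the lines parallel to $v$ that pass within distance one of $\rho z_0$. Each contains a point $x_*=\rho z_0+O(1)$ with $Q(x_*)=y_k$. All estimates below are uniform over these lines.

Put $x(u)=x_*+\rho^{2-d}uv$ and $\omega(u)=Q(x(u))-y_k$. For bounded complex $u$,
$$\omega(u)=\rho\{Lu+o(1)\},\qquad \omega'(u)=\rho\{L+o(1)\}.$$
Fix $\delta>0$. Choose $U$ with $\delta U>|z_0|^2/2+\sigma^2(\sqrt2+2\delta)^2/(2L^2)$, and set
$$t=\frac{\rho(\sqrt2+2\delta)}{L},\qquad c=\frac{2\delta}{L^2U},\qquad \psi(\omega)=e^{it\omega-c\omega^2/2},\qquad \Psi(u)=\psi(\omega(u)).$$
We compare the integrals of $P$ and of $g$ against $\Psi'$.

Let $u=u_1+iu_2$ with $|u_1|\le U$ and $0\le u_2\le U$. The definition of $\Psi$ and Lemma B.3 give
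$$\log|\Psi'(u)|\le N\{-(\sqrt2+\delta)u_2-\delta u_1^2/U\}+o(N),$$
$$\log|P(x(u))|\le N\{|z_0|^2/2+\sqrt2\,u_2\}+o(N).$$
Move the contour $[-U,U]$ to the other three sides of this rectangle. Then
$$\left|\int_{-U}^UP(x(u))\Psi'(u)\,du\right|\le\exp\{N(|z_0|^2/2-\delta U)+o(N)\}.\tag{B.4}$$

In $\int_{-U}^Ug(x(u))\Psi'(u)\,du$, change the variable to $\omega$. Extending the range to $\mathbb R$ costs at most $\exp\{-N\delta U+o(N)\}$. Integration by parts shows that the extended integral is
$$\frac{E\psi(\sigma\varepsilon)+E\psi(\sigma\varepsilon-\tau)}{2}=\frac{e^{-\sigma^2t^2/(2c')}}{2\sqrt{c'}}\left\{1+e^{-(2it\tau+c\tau^2)/(2c')}\right\},$$
where $c'=1+c\sigma^2$. The factor in braces equals $2$ if $\tau=0$. Otherwise its modulus is at least $1-e^{-c\tau^2/(2c')}>0$. The extended integral thus has modulus at least a positive constant times $e^{-\sigma^2t^2/2}$.

By the choice of $U$, this dominates both (B.4) and the cost of extension. Since $|\Psi'|=O(\rho^2)$ on $[-U,U]$,
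$$\int_{-U}^U|g-P|(x(u))\,du\ge\exp\{-\sigma^2t^2/2-o(N)\}.$$
The density of $\gamma$ on these segments is $\exp\{-N|z_0|^2/2+O(\rho)\}$, and the Jacobian $\rho^{2-d}$ is $e^{o(N)}$. Integrate over the lines and let $\delta\to0$. $\square$

## C Proof of Theorem 3.1

All upper bounds below are uniform in $\nu\in\mathcal M_k$.

**Part 1: Fourier transforms.** In either case of Lemma B.2, put
$$D(t)=\int e^{itQ-\kappa Q^2}\,d(\nu-\gamma).$$
We claim that, for every fixed $b>0$,
$$\sup_{|t|\le b\rho}|D(t)|\le\exp\{-NJ(b/2)+o(N)\}.\tag{C.1}$$

We first replace $e^{-\kappa Q^2}=u_0^2$ by $\phi_0^2$. In case (a), both equal one. In case (b), $u_0=Ee^{iSQ}$ with $S\sim N(0,1/\rho)$. The norm of $e^{isQ}-\Pi_me^{isQ}$ in $L^2(\nu)$ never exceeds $2$. Applying (B.2) with $\kappa=0$ gives, for every $b'>0$,
$$\|u_0-\phi_0\|_{L^2(\nu)}\le b'\rho\sup_{|s|\le b'\rho}\|R_s^{\mathrm{(a)}}\|+2P(|S|>b'\rho),$$
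where $R_s^{\mathrm{(a)}}$ is the residual of case (a). The probability is at most $2e^{-b'^2\rho^3/2}$. Moreover, $J(b')\to\infty$ as $b'\to0$. By Lemma B.2, the left side is negligible. Both $u_0$ and $\phi_0$ have norm at most one in $L^2(\nu)$, so $u_0^2-\phi_0^2$ is negligible in $L^1(\nu)$. This applies to $\gamma$ as well.

Now use (B.3) for $0\le t\le b\rho$. Negative $t$ follow by conjugation. Round $s/\rho$ and $s'/\rho$ up to positive multiples $b_1,b_2$ of a fixed $\delta$. Only finitely many pairs occur, and $b_1+b_2\le b+2\delta$. Since $J$ is convex and decreasing, Lemma B.2 gives
$$\|R_s\|\,\|R_{s'}\|\le e^{-N\{J(b_1)+J(b_2)\}/2+o(N)}\le e^{-NJ(b/2+\delta)+o(N)}.$$
Letting $\delta\to0$ proves (C.1).

Next, split $|t|\le K\rho$ into intervals of length $\delta\rho$ and apply (C.1) on each. Beyond $K\rho$, use $|D|\le2$. Letting $k\to\infty$, then $\delta\to0$, then $K\to\infty$ gives
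$$\limsup_{k\to\infty}\frac1N\log\int(1+|t|)e^{-\sigma^2t^2/2}|D(t)|\,dt\le-\inf_{b>0}\left\{\frac{\sigma^2b^2}{2}+J(b/2)\right\}=-I(\ell).\tag{C.2}$$
The last equality comes from the substitution $b=\sqrt2/(\ell r^{d-1})$, under which $J(b/2)=r^2/2$.

**Part 2: Upper bound in (i).** Use case (a). The inversion formula for distribution functions gives
$$\sup_y\left|\int f_y\,d(\nu-\gamma)\right|\le\frac1{2\pi}\int e^{-\sigma^2t^2/2}\frac{|D(t)|}{|t|}\,dt.\tag{C.3}$$
For $|t|\le1$, (B.3) gives $|D(t)|\le t^2\sup_{|s|\le1}\|R_s\|^2$, so this range is negligible. The rest is bounded by (C.2). This proves the upper bound in (i), for every noise level.

**Part 3: Upper bound in (ii).** Replace $Q$ by $Q-y$, fix $\ell>\Lambda_0$, and use case (b). For $T>\sigma$,
$$\Phi(-Q/\sigma)=\Phi(-Q/T)-\int_\sigma^T\frac{Qe^{-Q^2/(2c^2)}}{c^2\sqrt{2\pi}}\,dc.$$
Apply Part 2 with noise level $T$. For a sufficiently large fixed $T$, the first term contributes at most $e^{-NI(\ell)+o(N)}$ against $\nu-\gamma$.

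For the second term, define $\tilde c$ by $\tilde c^{-2}=c^{-2}-2\kappa$. For large $k$, we have $\sigma\le\tilde c\le2T$ and
$$Qe^{-Q^2/(2c^2)}=-\frac{i\tilde c^3}{\sqrt{2\pi}}\int te^{-\tilde c^2t^2/2}\,e^{itQ-\kappa Q^2}\,dt.$$
Its contribution is therefore at most a constant times the integral in (C.2). All these bounds are uniform for bounded $y$. Letting $\ell\downarrow\Lambda_0$ proves the upper bound in (ii), including the case $\Lambda_0=0$.

**Part 4: Lower bounds.** Use (A5) and Lemma B.4 with $\tau=0$.

For (i), let $v_0$ attain $\Lambda$, and let $r$ attain the minimum in (2) for $\ell=\Lambda$. Take $z_0=rv_0$ and $y_k=Q(\rho z_0)$. Then $L=\Lambda r^{d-1}$, and the lemma gives $-I(\Lambda)$.

For (ii) with $\Lambda_0>0$, choose $v_0$ and $r$ in the same way for $\Lambda_0$. Now $H(z_0)=0$, so $Q(\rho z_0)=O(\rho^{d-1})$. The lemma then applies to every bounded sequence $y_k$, which gives the uniform lower bound. $\square$

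## D Proof of Theorem 3.2

After centering $Q$ and rotating the coordinates,
$$Q=\sum_j\{\beta_jx_j+\lambda_j(x_j^2-1)/2\},\qquad V=\sum_j(\beta_j^2+\lambda_j^2/2),\qquad \Lambda=\max_j|\lambda_j|.$$
Use Lemma B.1 with $d=2$ and $\kappa=0$.

For $X,X'$ as in (A1), we have $Q(X)-Q(X')=(X-X')^\top\nabla Q\{(X+X')/2\}$. The difference and the midpoint are independent. Integrating over them in turn gives, for $0\le z\le1$,
$$\sum_lz^l\|(u_s)_{[l]}\|^2=\prod_j\{1-(z^2-1)s^2\lambda_j^2\}^{-1/2}\exp\left\{\frac{(z-1)s^2\beta_j^2}{1-(z^2-1)s^2\lambda_j^2}\right\}.$$
The right side is analytic for $|z|^2<1+(s\Lambda)^{-2}$, so the identity holds on that disc.

Put
$$t_0^2=\min\left\{\frac{k}{64V},\frac{\sqrt k}{\sigma\Lambda}\right\},\qquad \epsilon=\min\left\{1,\frac1{2t_0^2\Lambda^2}\right\},\qquad z=\sqrt{1+\epsilon}.$$
For $|s|\le t_0$, the product is at most $e^{2\epsilon s^2V}\le e^{\epsilon k/32}$. Since $m-2\ge k/4$, we also have $z^{-(m-2)}\le e^{-\epsilon k/16}$. Hence
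$$\|u_s-\Pi_{m-2}u_s\|^2\le e^{-\epsilon k/32}.$$
By (B.1) and (B.3), $|D(t)|\le Ct^2k^2Ve^{-\epsilon k/32}$ for $|t|\le t_0$. For every $t$, the first two moments of $Q$ give $|D(t)|\le t^2V$. Substituting in (C.3) yields
$$\sup_yB_k(y)\le\frac{Ck^2V}{\sigma^2}\left(e^{-\epsilon k/32}+e^{-\sigma^2t_0^2/2}\right).$$
The claim follows from the definition of $t_0$ and the bound $\epsilon k\ge\min\{k,\sigma\sqrt k/(2\Lambda)\}$. $\square$

## E Proof of Theorem 3.3

**Part 1: Existence of the weights.** Let $k\le(\log n)/10$. Let $\mathbf b(x)$ list an orthonormal basis of $\mathcal P_k$, whose length is $K=n^{o(1)}$. Write $\mathbf b_i=\mathbf b(X_i)$. By (A2), $E|\mathbf b|^4\le9^kK^2$ and $E|\mathbf b|^8\le7^{4k}K^4$. Hence $M_n=\max_i|\mathbf b_i|=O_P(n^{1/8}7^{k/2}\sqrt K)$. Since $7^{k/2}\le n^{1/10}$,
$$M_n\sqrt{K/n}=o_P(n^{-1/4}).\tag{E.1}$$

Put $\pi_a(x)=P(A=a\mid X=x)$, and define
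$$G_a=\frac1n\sum_{i:A_i=a}\mathbf b_i\mathbf b_i^\top,\qquad S_a=\frac1n\sum_i\left\{1-\frac{\mathbf 1(A_i=a)}{\pi_a(X_i)}\right\}\mathbf b_i.$$
The mean squared Frobenius norm of $G_a-EG_a$ is at most $9^kK^2/n\to0$. The eigenvalues of $EG_a$ are at least $c_0$. Also $|S_a|=O_P(\sqrt{K/n})$. The weights
$$\widetilde w_i=n^{-1}\{1/\pi_a(X_i)+\mathbf b_i^\top G_a^{-1}S_a\}\tag{E.2}$$
satisfy (3). By (E.1), they lie in $[0,2/(c_0n)]$ with probability tending to one. On that event the balancing weights exist and satisfy $|w|\le2/(c_0\sqrt n)$.

**Part 2: Upper bounds.** Put $f=f_{y_n-a\tau}$ and
$$Z=\sum_{i:A_i=a}w_if(X_i)-\frac1n\sum_if(X_i),$$
with $Z=0$ if the weights do not exist. Consider the random measure that equals $\sum_{i:A_i=a}w_i\delta_{X_i}$ on $\{Z>0\}$ and $n^{-1}\sum_i\delta_{X_i}$ otherwise. By (3), its expectation belongs to $\mathcal M_k$. Hence $E\{Z\mathbf 1(Z>0)\}\le B_k(y_n-a\tau)$. The same argument on $\{Z<0\}$ gives $E|Z|\le2B_k(y_n-a\tau)$.

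Given the treatments and confounders, $\widehat F^{(a)}(y_n)$ has mean $\sum_{i:A_i=a}w_if(X_i)$ and variance at most $|w|^2/4$. The sample mean of $f$ has error $O_P(n^{-1/2})$. This proves the displayed bound in (i). If $k\ge d$, then $Q$ cancels from the estimated ATE by (3), leaving noise of order $|w|$. This completes (i).

Under the assumptions of (ii), $N=O(\sqrt{\log n})$, so every negative power of $n$ is negligible. The upper bound for the DTE follows from (i) and Theorem 3.1(ii).

For the QTE, take $\delta<I(\Lambda_0)$ and put $\epsilon_k=\tfrac12e^{-\{I(\Lambda_0)-\delta\}N}$. At the two points $\xi^{(a)}(q)\pm\epsilon_k$, the error of $\widehat F^{(a)}$ is $o_P(\epsilon_k)$. The density of $F^{(a)}$ is positive and continuous. The estimated quantile therefore lies between these points with probability tending to one.

**Part 3: Lower bounds.** For the DTE, take $g=(f_y+f_{y-\tau})/2$. For the QTE, take $g=f_{\xi^{(0)}(q)}$. Let $h$ be given by (A5), and set
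$$\pi=\tfrac12+\tfrac14h.$$
Then $X$ has law $(1+h/2)\gamma$ among the treated and $(1-h/2)\gamma$ among the controls. The vector $S=n^{-1}\sum_i(2A_i-1)\mathbf b_i$ has mean zero, so $|S|=O_P(\sqrt{K/n})$. We show that both kinds of weights are nearly uniform.

Replace $\pi_a$ by $1/2$ in $S_a$ and in (E.2), so that $S_a=\pm S$. The resulting weights still satisfy (3). They are the values of a polynomial in $\mathcal P_k$, so they form the minimum-norm solution of that linear system. By (E.1), they equal $(2/n)\{1+o_P(n^{-1/4})\}$ uniformly in $i$. With probability tending to one they are positive, and so they are the balancing weights.

For the logistic fit, let $\mathcal L(\eta)$ be the average log-likelihood at $\operatorname{logit}\pi=\eta^\top\mathbf b$. With probability tending to one, the eigenvalues of $G_0+G_1$ exceed $1/2$ and $12|S|<1/M_n$. On that event, Taylor's formula gives
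$$\mathcal L(\eta)-\mathcal L(0)\le|S||\eta|/2-|\eta|^2/24\qquad\text{for }|\eta|\le1/M_n.$$
By concavity, the maximizer over any linear subspace exists and has norm at most $12|S|$. By (E.1), all fitted probabilities are $1/2+o_P(n^{-1/4})$, simultaneously over the subspaces.

Each estimator is thus uniformly within $o_P(n^{-1/4})$ of the unweighted empirical distribution function of its arm. The Dvoretzky–Kiefer–Wolfowitz inequality then gives, uniformly in $y'$,
$$\widehat F^{(a)}(y')=F^{(a)}(y')+\frac{2a-1}{2}\int hf_{y'-a\tau}\,d\gamma+o_P(n^{-1/4}).\tag{E.3}$$

If $k\to\infty$, Lemma B.4, applied as in Part 4 of Appendix C, gives $e_k(g)\ge e^{-NI(\Lambda_0)-o(N)}$. If $k$ is constant, then $e_k(g)$ is a positive constant, because $g$ is bounded and nonconstant. In both cases $e_k(g)$ dominates $n^{-1/4}$.

For the DTE, (E.3) shows that the error is $e_k(g)+o_P(n^{-1/4})$.

For the QTE, the deterministic part of (E.3) equals $q+(2a-1)e_k(g)/2$ at $y'=\xi^{(a)}(q)$. It is the distribution function of a Gaussian location mixture, so its derivative is at most $1/\sigma$. With probability tending to one,
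$$\widehat\xi^{(1)}(q)\le\xi^{(1)}(q)-\sigma e_k(g)/4,\qquad \widehat\xi^{(0)}(q)\ge\xi^{(0)}(q)+\sigma e_k(g)/4.$$
The absolute QTE error is then at least $\sigma e_k(g)/2$. This proves (ii).

**Part 4: Infeasibility at higher orders.** Put $T(x)=(x_1^2+x_2^2)/2$. The variables $T_i=T(X_i)$ are independent standard exponentials. Let $t$ be the second largest, so that $t=\log n+O_P(1)$, and put $j=\lfloor k/2\rfloor-1$.

The arm that does not contain the largest value has $T_i\le t$ throughout. If that arm had nonnegative balancing weights, applying (3) to $(T-t)T^j$ would give
$$\sum_{i=1}^n(T_i-t)(T_i/t)^j\le0.\tag{E.4}$$
Condition on $t$. The largest observation contributes at least $\max_iT_i-t$, which is a standard exponential variable. The observations below $t$ are independent exponentials truncated to $[0,t]$. When $j>t$, their total absolute contribution has conditional mean at most
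$$\frac{n}{1-e^{-t}}\int_0^t(t-u)e^{-j(t-u)/t}e^{-u}\,du\le\frac{ne^{-t}}{(1-e^{-t})(j/t-1)^2}.$$
This tends to zero in probability, because $ne^{-t}=O_P(1)$ and $j/t\to\infty$ in probability. Hence (E.4) fails with probability tending to one, which proves (iii). $\square$
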